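# Twice the Variance: Exact Risk and Minimax Bounds for Infinite-Mean Autoregressive Conditional Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integrated autoregressive conditional duration (ACD) model, observed over a time span of length $t$, the quasi-maximum likelihood estimator (QMLE) is known to be asymptotically Gaussian at rate $\sqrt{t/\log t}$. We ask whether the variance of this limit describes the mean squared error, and show that it does not. Under the integration restriction, the mean squared error of the QMLE is asymptotically twice its asymptotic variance. For exponential innovations, no estimator improves on the factor two in the local minimax sense.

This follows from a risk expansion that holds throughout the stationarity region, also for drifting parameters. For tail indices below one, the risk is larger than the rate of convergence suggests by a factor $\log t$. Whenever durations have infinite mean, the unrestricted QMLE carries a further first-order risk, and is dominated by a simple estimator that occasionally discards data. In the integrated case, a bootstrap variance based on $t^a$ replications, $0<a<1$, converges to $1+a$ times the asymptotic variance.

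## 1 Introduction

Likelihood theory for the ACD model of Engle and Russell (1998) has recently been rebuilt by Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025a, 2025b). Their starting point is that data cover a fixed span $[0,t]$. The number $n(t)$ of durations is then random, and its growth depends on their tail index $\kappa$. Likelihood estimators are Gaussian at rate $\sqrt t$ if $\kappa>1$, and mixed Gaussian at rate $t^{\kappa/2}$ if $\kappa<1$. The last of these papers, CMRV in what follows, settles the integrated ACD (IACD) case $\kappa=1$ by proving that

$$
\frac{n(t)\log t}{t}\to_p\frac1{c_0},\qquad \sqrt{t/\log t}\,(\hat\theta_t-\theta_0)\to_d \mathrm N(0,\Sigma). \tag{1.1}
$$

Striaukas and Roth (2026) give related distribution theory for models with many covariates.

These results do not determine expected losses, which are what one uses to rank estimators, to measure the cost of estimation error in forecasting, and to simulate standard errors. Since (1.1) has a deterministic normalization and a Gaussian limit, one would expect the mean squared error to be $\Sigma\log t/t$.

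A rough calculation shows why this fails. An estimator based on $n$ durations has mean squared error close to $V/n$, where $V=\Sigma/c_0$. At each event there is a probability of about $c_0/t$ that a burst of growing durations begins and uses up the rest of the span. Hence

$$
\mathbb E\Big[\frac1{1+n(t)}\Big]\approx\frac{c_0\log t}{t}+\sum_{k\le t/\log t}\frac{c_0}{t}\cdot\frac1k\approx 2\,\frac{c_0\log t}{t}. \tag{1.2}
$$

The samples in the sum have total probability of order $1/\log t$, so (1.1) does not see them. Yet they contribute as much as all other samples together.

This calculation ignores the dependence between the estimator and $n(t)$, and for the unrestricted QMLE it gives the wrong answer. A burst consists of a number of durations of order $\log t$, with innovations drawn from a size-biased law. It therefore shifts the QMLE by a fixed amount in samples of length of order $\log t$. Such samples have probability of order $\log t/t$, which is again the order of the risk.

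We derive the risk of the QMLE, including this second effect, throughout the stationarity region. We then show that the second effect can be removed, while the doubling in (1.2) cannot. To our knowledge these are the first results on risk for infinite-mean ACD models.

The closest probabilistic work is on large deviations for stochastic recurrence equations. Buraczewski, Damek, Mikosch and Zienkiewicz (2013) and Mikosch and Wintenberger (2013) show that a sum of $k$ terms exceeds $t$ with probability proportional to $kt^{-\kappa}$. Buraczewski, Collamore, Damek and Zienkiewicz (2016) study the logarithmic duration of an exceedance. We need, in addition, the law and moments of a likelihood estimator on these rare events. Our method starts from the observation that the IACD conditional duration is a Shiryaev–Roberts statistic. We adapt the sum over change points used for such statistics by Yakir (1995) and Yakir and Pollak (1998), and the change of measure on a random interval of Collamore and Vidyashankar (2013). The lower bound is a weighted van Trees inequality, as in Bobrovsky, Mayer-Wolf and Zakai (1987), with the weight $1/n(t)$ suggested by (1.2).

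Section 2 introduces the model and makes (1.2) precise. Section 3 contains the risk expansions and the lower bound. Section 4 treats simulated standard errors, and Section 5 concludes. Proofs are in the Appendix.

## 2 The ACD Model

With $\theta=(\omega,\alpha,\beta)'$, durations are generated by

$$
x_i=\psi_i(\theta)\varepsilon_i,\qquad \psi_i(\theta)=\omega+\alpha x_{i-1}+\beta\psi_{i-1}(\theta),\qquad i\ge1,
$$

from fixed initial values $x_0,\psi_0\ge0$. We observe $x_1,\dots,x_{n(t)}$, where $n(t)=\max\{k\ge0:x_1+\dots+x_k\le t\}$. The innovations are i.i.d. with law $F$, mean one, variance $\sigma^2$, finite moments of all orders, and a density that is positive on $(0,\infty)$. This covers the exponential and Weibull designs in CMRV.

Let $\Theta$ be a compact rectangle in $(0,\infty)^2\times(0,1)$. For $\vartheta=(\vartheta_1,\vartheta_2,\vartheta_3)'\in\Theta$ put

$$
\mathcal L_n(\vartheta)=\sum_{i=1}^n\ell_i(\vartheta),\qquad \ell_i(\vartheta)=-\log\psi_i(\vartheta)-x_i/\psi_i(\vartheta),
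$$

with the same initial values. Let $\hat\theta^{(n)}$ be a measurable maximizer over $\Theta$, arbitrary for $n=0$. The QMLE is $\hat\theta_t=\hat\theta^{(n(t))}$.

Throughout, the true parameter is $\theta_t\to\theta_0$, where $\theta_0$ is interior to $\Theta$ and $\mathbb E\log(\alpha_0\varepsilon_1+\beta_0)<0$. A constant sequence is the leading case. Write $A_i=\alpha\varepsilon_i+\beta$. The tail index $\kappa(\theta)$ is the positive root of $\mathbb EA_1^\kappa=1$. It is smooth in $\theta$, and equals one exactly when $\alpha+\beta=1$. Put $\kappa_t=\kappa(\theta_t)$ and $\kappa_0=\kappa(\theta_0)$.

A superscript $\circ$ denotes the stationary version of a process. At $\theta_0$, let

$$
\Omega=\mathbb E[\nabla\log\psi_1^\circ\,(\nabla\log\psi_1^\circ)'],\qquad V=\sigma^2\Omega^{-1}.
$$

### 2.1 The number of observations

For $\kappa_0\le1$ we use the following constants, all evaluated at $\theta_0$. With $R=\sum_{i\ge1}A_1\cdots A_{i-1}\varepsilon_i$,

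$$
m=\mathbb E[A_1^{\kappa_0}\log A_1],\qquad \bar w=\mathbb E[(\psi_1^\circ)^{\kappa_0}-(\psi_1^\circ-\omega_0)^{\kappa_0}],\qquad c_R=\frac{\mathbb E[R^{\kappa_0}-(R-\varepsilon_1)^{\kappa_0}]}{\kappa_0m}.
$$

They are positive and finite. By Theorem 4.1 of Goldie (1991),

$$
x^{\kappa_0}\,\mathbb P(R>x)\to c_R\quad\text{as }x\to\infty. \tag{2.1}
$$

Set $c_0=\bar wc_R$. For $\kappa_0=1$ this is $\omega_0/m$, the constant in (1.1), and $\Sigma=c_0V$. Define

$$
r_t=\mathbb E\Big[\frac1{1+n(t)}\Big],\qquad \pi_t=\begin{cases}c_0t^{-\kappa_t},&\kappa_0\le1,\\0,&\kappa_0>1.\end{cases}
$$

**Lemma 2.1.** *As $t\to\infty$, the following hold.*

*(a) If $\kappa_0>1$, then $r_t\sim\omega_0/\{(1-\alpha_0-\beta_0)t\}$.*

*(b) If $\kappa_0=1$ and $(\kappa_t-1)\log t\to h\in\mathbb R$, then, with $(1-e^{-h})/h=1$ at $h=0$,*

$$
\frac{t}{n(t)\log t}\to_p c_0\frac{1-e^{-h}}h,\qquad r_t\sim\frac{c_0\log t}t\Big(\frac{1-e^{-h}}h+e^{-h}\Big).
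$$

*(c) If $\kappa_0<1$, then $r_t\sim\kappa_0c_0t^{-\kappa_t}\log t$.*

**Remark 2.1.** In (b), the ratio of $r_t$ to the typical value of $1/n(t)$ tends to $1+h/(e^h-1)$. This is close to one for large positive $h$, equals two in the IACD model, and diverges as $h\to-\infty$.

## 3 Risk of the QMLE

For an estimator $\check\theta$, write $\operatorname{MSE}(\check\theta)=\mathbb E[(\check\theta-\theta_t)(\check\theta-\theta_t)']$. We also consider the forecast loss

$$
K_\theta(\vartheta)=\mathbb E_\theta[\log v+1/v-1],\qquad v=\psi_1^\circ(\vartheta)/\psi_1^\circ(\theta).
$$

This is the out-of-sample loss in quasi-likelihood per duration from using $\vartheta$ in place of $\theta$. Write $K=K_{\theta_0}$.

### 3.1 The unrestricted QMLE

Let $\kappa_0\le1$. During a burst the innovations follow the law $F^+(dx)=(\alpha_0x+\beta_0)^{\kappa_0}F(dx)$. Its mean $\nu$ exceeds one, because the weight is increasing. With $\mathbb E^+$ denoting expectation for i.i.d. innovations from $F^+$, define

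$$
v^+(\vartheta)=\vartheta_2\sum_{r\ge1}\frac{\vartheta_3^{r-1}\varepsilon_r}{A_1\cdots A_r},\qquad K^+(\vartheta)=\mathbb E^+\big[\log v^++\nu(1/v^+-1)\big].
$$

The ratio $v^+$ is the one that appears in explosive GARCH models; see Jensen and Rahbek (2004). Let $J=-\min_\Theta K^+$, and let $\mathcal M(u)$ be the set of minimizers of $uK+K^+$ over $\Theta$. Here $u$ is the length of the calm part of the sample relative to that of the burst.

**Theorem 3.1.** *As $t\to\infty$,*

$$
\operatorname{MSE}(\hat\theta_t)=r_tV+(\pi_t\log t)\Delta_t+o(r_t), \tag{3.1}
$$

$$
\mathbb EK_{\theta_t}(\hat\theta_t)=\tfrac32\sigma^2r_t+(\pi_t\log t)J/m+o(r_t), \tag{3.2}
$$

*where the middle terms are absent if $\kappa_0>1$. If $\kappa_0\le1$, then $J>0$, and $J=\nu-1-\log\nu$ whenever $(\omega_0,\nu\alpha_0,\beta_0)'\in\Theta$. The matrices $\Delta_t$ are positive semidefinite and bounded, with trace bounded away from zero. For each $g\in\mathbb R^3$, every limit point of $g'\Delta_tg$ lies between*

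$$
\frac1m\int_0^\infty\min_{\vartheta\in\mathcal M(u)}\{g'(\vartheta-\theta_0)\}^2du\quad\text{and}\quad\frac1m\int_0^\infty\max_{\vartheta\in\mathcal M(u)}\{g'(\vartheta-\theta_0)\}^2du. \tag{3.3}
$$

The two integrals agree if $\mathcal M(u)$ is a singleton for almost every $u$. We have not proved such uniqueness, and (3.2) does not need it.

**Corollary 3.1.** *Let $\theta_t=\theta_0$ with $\alpha_0+\beta_0=1$. Then*

$$
\frac t{\log t}\operatorname{MSE}(\hat\theta_t)=2\Sigma+c_0\Delta_t+o(1),
$$

*and $\liminf g'\Delta_tg>0$ for $g=(0,1,1)'$. If $(\omega_0,\alpha_0+\alpha_0^2\sigma^2,\beta_0)'\in\Theta$, then*

$$
\frac t{c_0\log t}\,\mathbb EK(\hat\theta_t)\to3\sigma^2+\frac{\alpha_0\sigma^2-\log(1+\alpha_0\sigma^2)}m. \tag{3.4}
$$

**Remark 3.1.** The Gaussian limit (1.1) predicts $3\sigma^2/2$ in (3.4). For small $\alpha_0$ the true value is close to $4\sigma^2$.

**Remark 3.2.** The second moment is the critical one. By Corollary 3.1 and uniform integrability, the absolute moments of $\sqrt{t/\log t}(\hat\theta_t-\theta_0)$ of order below two converge to their Gaussian values. Those of order above two diverge.

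### 3.2 The restricted QMLE and a two-window estimator

Let $\tilde\theta_t$ maximize $\mathcal L_{n(t)}$ over $\Theta\cap\{\vartheta_2+\vartheta_3=1\}$. Let $\gamma$ have columns $(1,0,0)'$ and $(0,1,-1)'$, and put $\tilde V=\sigma^2\gamma(\gamma'\Omega\gamma)^{-1}\gamma'$. The asymptotic variance of $\tilde\theta_t$ found by CMRV is $c_0\tilde V$.

Without the restriction, the bias from the burst can be avoided by shortening the observation window when the sample is very small. With $t_*=\exp\sqrt{\log t}$, define

$$
\theta_t^\dagger=\begin{cases}\hat\theta_t,&n(t)\ge(\log t)^3,\\ \hat\theta_{t_*},&n(t)<(\log t)^3.\end{cases}
$$

**Theorem 3.2.** *(a) If $\alpha_t+\beta_t=1$ for all $t$, then*

$$
\frac t{\log t}\operatorname{MSE}(\tilde\theta_t)\to2c_0\tilde V.
$$

*(b) For every sequence $\theta_t\to\theta_0$, we have $\operatorname{MSE}(\theta_t^\dagger)/r_t\to V$ and $\mathbb EK_{\theta_t}(\theta_t^\dagger)/r_t\to3\sigma^2/2$.*

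Neither limit depends on $\Theta$. The estimator $\theta^\dagger_t$ equals the QMLE with probability tending to one, and has the same first-order risk at each parameter with finite mean. At each parameter with infinite mean its first-order risk is strictly smaller. In this sense the QMLE is asymptotically inadmissible, even when it is the maximum likelihood estimator.

### 3.3 The factor two cannot be improved

Fix $g\ne0$ and consider the local minimax risk

$$
\mathcal R_t(e)=\inf_{\check\theta}\ \sup_{|\theta-\theta_0|\le e}\mathbb E_\theta\{g'(\check\theta-\theta)\}^2,
$$

where the infimum is over all estimators based on the events in $[0,t]$. Define $\tilde{\mathcal R}_t(e)$ in the same way, with $\theta$ confined to $\alpha+\beta=1$.

**Theorem 3.3.** *Let the innovations be standard exponential, and evaluate $r_t$ at $\theta_0$.*

*(a) For every $\kappa_0$, $\mathcal R_t((\log t)^{-2})\sim r_t\,g'Vg$, and $\theta_t^\dagger$ attains this risk.*

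*(b) If $\kappa_0=1$, then*

$$
\frac t{\log t}\mathcal R_t((\log t)^{-2})\to2g'\Sigma g,\qquad \frac t{\log t}\tilde{\mathcal R}_t((\log t)^{-2})\to2c_0\,g'\tilde Vg,
$$

*and $\tilde\theta_t$ attains the second limit.*

*(c) If $\kappa_0=1$ and $0<a<1$, then $(t/\log t)\,\mathcal R_t(t^{-a/2})\to(2-a)\,g'\Sigma g$.*

**Remark 3.3.** The local asymptotic minimax bound of Hájek (1972) concerns neighbourhoods of the size of the estimation error, which corresponds to $a=1$. Part (c) shows that this bound is unattainable on neighbourhoods that are larger by any power of $t$. The upper bound in (c) uses knowledge of $\theta_0$, whereas the estimators in (a) and (b) do not.

## 4 Simulated standard errors

A simulation meets the short samples in (1.2) only if it has enough replications. Its output therefore depends on their number.

**Corollary 4.1.** *Let $\theta_t=\theta_0$ with $\alpha_0+\beta_0=1$. Simulate $B$ independent samples on $[0,t]$ with innovation law $F$, at the parameter $\theta_0$ (Monte Carlo) or $\hat\theta_t$ (parametric bootstrap). Let $\hat C_B$ be the sample covariance matrix of the $B$ resulting QMLEs. If $B\to\infty$ and $\log B/\log t\to a\in[0,1)$, then*

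$$
\frac t{\log t}\,\hat C_B\to_p(1+a)\Sigma.
$$

Within this range, the bootstrap variance is consistent for $\Sigma$ if and only if $a=0$. Hahn and Liao (2021) show in general that bootstrap second moments err on the conservative side. Here the size of the error is explicit.

The rejection frequencies simulated in CMRV are expectations of bounded variables, and their tests are not affected. In fact, the proof of Lemma B.3 shows that $\sqrt{n(t)}(\hat\theta_t-\theta_0)$ remains asymptotically $\mathrm N(0,V)$ conditionally on the rare event $k/2\le n(t)<k$, for $k=t^a$ and $0<a<1$.

## 5 Conclusions

The IACD boundary is the point at which typical samples and rare short samples contribute equally to the risk. The attainable mean squared error is therefore twice the asymptotic variance. Beyond the boundary the short samples dominate. The unrestricted QMLE does not attain the optimal risk when the mean is infinite, but a small modification does.

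Three limitations remain. The results are conditional on the initial values. This matters, because under a stationary start the sample can begin inside a burst with probability of the same order as the risk. The lower bound is proved for exponential innovations only. Finally, the approximations improve at logarithmic speed, and we have not assessed them numerically.

## Appendix

Write $L=\log t$, $N=n(t)$, $\theta=\theta_t$, $\kappa=\kappa_t$ and $\psi_i=\psi_i(\theta)$. Let $\mathcal F_n=\sigma(\varepsilon_1,\dots,\varepsilon_n)$ and

$$
T_k=\sum_{i=1}^kx_i,\qquad \Pi_{j,n}=A_{j+1}\cdots A_n,\qquad R_j=\sum_{i>j}\Pi_{j,i-1}\varepsilon_i.
$$

Thus $\{N<k\}=\{T_k>t\}$ and $\psi_{i+1}=\omega+A_i\psi_i\le(1+A_i)\psi_i$. We write $Q[Y;E]$ for the integral of $Y$ over $E$ under a measure $Q$, and ignore rounding to integers. A *block* is an event $\{k/2\le N<k\}$. Sums over blocks run over values of $k$ that double.

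Put $p=\min(\kappa,5/4)$ and $s=p/2$. Constants $c,C>0$ may change from line to line, and are uniform over a small neighbourhood of $\theta_0$. On this neighbourhood $p=\kappa$ if $\kappa_0\le1$, and $p\ge1+c$ if $\kappa_0>1$. By convexity, $\mathbb EA_1^p\le1$ and $\mathbb EA_1^s\le e^{-c}$, so $\mathbb E(\psi_1^\circ)^s\le C$. Also $\omega\le\psi_i\le C\psi_i^\circ$. Limits are proved along arbitrary sequences, and hence hold uniformly over the stated ranges.

## A Proof of Lemma 2.1

### A.1 Tail bounds

Fix a constant $b_0\ge1$ with $b_0\ge\psi_1$. For $b\ge b_0$, define the stopping time $\rho_b=\min\{n:\psi_{n+1}>b\}$. Put

$$
\mu_t=\mathbb E[\psi_1^\circ\wedge t],\qquad \bar n=\begin{cases}t/\mu_t,&\kappa_0\ge1,\\ t^\kappa,&\kappa_0<1.\end{cases}
$$

**Lemma A.1.** *(a) Each of $\psi_i$, $\psi_i^\circ$ and $R_0$ exceeds $b$ with probability at most $Cb^{-p}$. Consequently $\mathbb P(\rho_b\le k)\le Ckb^{-p}$, $\bar n\mu_t\le Ct$, and $\log\bar n\sim(\kappa_0\wedge1)L$.*

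*(b) The variance of $\sum_{i\le k}(\psi_i\wedge b)\varepsilon_i$ is at most $Ckb^{2-p}$. The same holds with $\psi_i^\circ$.*

*(c) There is $c_1>0$ such that, for $k\le c_1\bar n$ and $b_0\le b\le t$,*

$$
\mathbb P(N<k,\ \rho_b\ge k)\le Ckb^{2-p}t^{-2},\qquad \mathbb P(N<k)\le Ckt^{-p}.
$$

*Proof.* (a) Let $\varphi(y)=(y\wedge b)^p$. Then $\varphi(\omega+y)-\varphi(y)\le C(1+y^s)$, so stationarity gives

$$
\mathbb E[\varphi(\psi_1^\circ)-\varphi(A_1\psi_1^\circ)]\le C.
$$

For every $y$ we have $\varphi(y)-\mathbb E\varphi(A_1y)\ge0$. Fix $\eta>0$ with $(1+\eta)\beta\le1-c$. For $y\in[b,(1+\eta)b]$ this difference is at least $cb^p$, because $(1+\eta)A_1<1$ with positive probability. Hence $\mathbb P(b\le\psi_1^\circ\le(1+\eta)b)\le Cb^{-p}$. Summing over a geometric grid bounds the tail of $\psi_1^\circ$, and thus that of $\psi_i$.

Next, $R_0\le\alpha^{-1}\sum_{i\ge0}\Pi_{0,i}$, and this series has the law of $\psi_1^\circ/\omega$. The consequences follow from a union bound and from integrating the tail.

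(b) Let $y_i=(\psi_i\wedge b)\varepsilon_i$. By (a), $\mathbb Ey_i^2\le Cb^{2-p}$. For $l>i$, the variable $\psi_l-\Pi_{i,l-1}\psi_{i+1}$ is independent of $\mathcal F_i$. Replacing $\psi_l$ by it lowers $y_l$ by at most $b^{1-s}(\Pi_{i,l-1}\psi_{i+1})^s\varepsilon_l$. Therefore

$$
\operatorname{Cov}(y_i,y_l)\le Cb^{1-s}e^{-c(l-i)}\,\mathbb E[(\psi_i\wedge b)\psi_i^s]\le Cb^{2-p}e^{-c(l-i)}.
$$

(c) On $\{\rho_b\ge k\}$ we have $T_k=\sum_{i\le k}y_i$. This sum has mean at most $Ck\mu_t\le t/2$ if $c_1$ is small. Apply Chebyshev's inequality. For the second bound take $b=t$ and use (a). $\square$

Linearity of the recursion also gives, for any finite stopping time $\tau$,

$$
T_k\le T_\tau+\psi_{\tau+1}R_\tau+T_k'. \tag{A.1}
$$

Here $T'_k$ is the sum of $k$ durations of the recursion restarted from zero after $\tau$. It is stochastically smaller than $T_k$. The pair $(R_\tau,T_k')$ is independent of $\mathcal F_\tau$.

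### A.2 The law of a short sample

In this subsection $\kappa_0\le1$, and $F^+$ is formed at the current $\theta$. Put $w_0=\psi_1^\kappa$ and $w_j=\psi_{j+1}^\kappa-(\psi_{j+1}-\omega)^\kappa$ for $j\ge1$. Then

$$
\psi_{n+1}^\kappa=\sum_{j=0}^nw_j\Pi_{j,n}^\kappa.
$$

Since $w_j\le C(1+\psi_{j+1}^{(\kappa-1)^+})$, we have $\|w_j\|_2\le C$. Moreover $\mathbb Ew_j\to\bar w$ as $j,t\to\infty$.

Let $Q_j$ make the innovations independent, with law $F$ for $i\le j$ and $F^+$ for $i>j$. Let $Q_j^b$ be the same measure, except that the innovations revert to $F$ after $\rho_b$. As $\Pi_{j,n}^\kappa$ is a likelihood ratio, summing over the values of $\rho_b$ gives, for $Y\ge0$,

$$
\mathbb E[Y\psi_{\rho_b+1}^\kappa;\rho_b\le k]=\sum_{j=0}^kQ_j^b[w_jY;\ j\le\rho_b\le k]. \tag{A.2}
$$

If $Y$ is $\mathcal F_{\rho_b}$-measurable, $Q_j^b$ may be replaced by $Q_j$.

The law of $R_0$ under $\theta_t$ converges weakly to its law under $\theta_0$, which is continuous. By (2.1), we can choose integers $d=d_t\to\infty$, with $d=o(\log L)$, growing so slowly that

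$$
x^\kappa\,\mathbb P(R_0>x)\to c_R\quad\text{uniformly for }d^{1/4}/2\le x\le d+1. \tag{A.3}
$$

Let $R_j^{(d)}$ be the sum of the first $d$ terms of $R_j$. Since $\mathbb P(R_0-R_0^{(d)}>1)\le Ce^{-cd}$, (A.3) also holds for $R_0^{(d)}$ and $d^{1/4}\le x\le d$. From now on $\rho=\rho_{t/d}$. Define the finite measure

$$
P_k(\cdot)=\mathbb P(\,\cdot\,\cap\{N<k\})/(k\pi_t).
$$

**Lemma A.2.** *Let $cL\le k\le\bar n/L$.*

*(a) Outside a set of $P_k$-measure $o(1)$, we have $\rho\le N<\rho+d$ and $\sum_{i=\rho+1}^{\rho+d}\varepsilon_i\le d^3$.*

*(b) Uniformly over $\mathcal F_\rho$-measurable $Y$ with $|Y|\le1$,*

$$
P_k[Y]=\frac1k\sum_{j=0}^kQ_j\big[(w_j/\bar w)Y;\ j\le\rho\le k\big]+o(1).
$$

*(c) Under $Q_j$, $(\rho-j)/L\to_p1/m$, uniformly in $j\le k$.*

*Proof.* Call an event negligible if it has probability $o(kt^{-\kappa})$. Put $\eta=d^{-1/8}$. Note that $k\mu_t\le Ct/L$ and $\mathbb P(\rho\le k)\le Ckt^{-\kappa}d^\kappa$. The following five events are negligible.

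1. The event $\{T_{\rho\wedge k}>\eta t\}$. By Lemma A.1(b) and Chebyshev's inequality, its probability is at most $Ckt^{-\kappa}d^{\kappa-7/4}$.

2. The event $G=\{\rho\le k,\ \psi_{\rho+1}>td^{-1/4}\}$. Indeed,
$$
\mathbb E[\psi_{\rho+1}^2;\rho\le k]\le C\sum_{i\le k}\mathbb E[\psi_i^2;\psi_i\le t/d]\le Ck(t/d)^{2-\kappa},
$$
so that $t^\kappa\mathbb P(G)+\mathbb E[\psi_{\rho+1}^\kappa;G]\le Ckd^{\kappa-3/2}=o(k)$.

3. The event $\{\rho\le k,\ T_k'>\eta t\}$, with $T_k'$ from (A.1) at $\tau=\rho$. This follows from independence and
$$
\mathbb P(T_k>\eta t)\le\sum_{i\le k}\mathbb E[x_i\wedge t]/(\eta t)\le C/(\eta L).
$$

4. The event $\{k-d<\rho\le k\}$. Its probability is at most $Cd^{1+\kappa}t^{-\kappa}$.

5. The event $\{\rho\le k,\ \sum_{i=\rho+1}^{\rho+d}\varepsilon_i>d^3\}$. Its probability is at most $d^{-2}\mathbb P(\rho\le k)$.

On $E_0=\{\rho\le k\}\setminus G$, consider the events

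$$
E_1=E_0\cap\{\psi_{\rho+1}R_\rho^{(d)}>t\}\ \subset\ E_2=E_0\cap\{\psi_{\rho+1}R_\rho>(1-2\eta)t\}.
$$

By (A.3), both have conditional probability $(c_R+o(1))(\psi_{\rho+1}/t)^\kappa1_{E_0}$ given $\mathcal F_\rho$, with a uniform error. By (A.2), $\mathbb E[\psi_{\rho+1}^\kappa;\rho\le k]\le Ck$. Hence $E_2\setminus E_1$ is negligible.

Outside events 1–3, $N<k$ implies $\rho\le N$ and, by (A.1), implies $E_2$. Outside event 4, $E_1$ implies $N<\rho+d\le k$. Thus $\{N<k\}$ and $E_1$ differ by a negligible event. With event 5, this proves (a). It also gives

$$
t^\kappa\mathbb E[Y;N<k]=c_R\,\mathbb E[Y\psi_{\rho+1}^\kappa;\rho\le k]+o(k),
$$

and (b) follows from (A.2).

For (c), Markov's inequality gives $Q_j(\rho\le j)\le Ck\mu_td/t\to0$. Furthermore,

$$
\frac{\psi_{j+n+1}}{\Pi_{j,j+n}}=\psi_{j+1}+\omega\sum_{l=1}^n\Pi_{j,j+l}^{-1}. \tag{A.4}
$$

The right side is at least $\omega$. Its supremum over $n$ has bounded $s$-th moment, because $Q_j[A_{j+1}^{-s}]=\mathbb EA_1^s\le e^{-c}$. Finally, $\log\Pi_{j,j+n}$ is a random walk with bounded variance and drift $m+o(1)$. $\square$

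Taking $Y=1$ gives

$$
\mathbb P(N<k)=\pi_t\{(k-L/m)^++o(k)\}. \tag{A.5}
$$

### A.3 Completion of the proof

Put $\bar r_t(k_*)=1/\bar n+\pi_t\log(\bar n/k_*)$ and $\bar r_t=\bar r_t(1)$. We claim that, for $L^3\le k_*=o(\bar n)$,

$$
\mathbb E[1/N;N\ge k_*]=\bar r_t(k_*)+o(\bar r_t). \tag{A.6}
$$

*Long samples, $N\ge c_1\bar n/2$.* Passing to a subsequence, either $\bar nt^{-p}$ is bounded away from zero or it tends to zero. In the first case $\kappa_0\le1$ and $1/\bar n=o(\bar r_t)$, so these samples are negligible.

In the second case $\bar n\mu_t=t$. Take $k=z\bar n$ with $z>0$ fixed. By Lemma A.1, $\sum_{i\le k}x_i^\circ$ equals $\sum_{i\le k}(\psi_i^\circ\wedge t)\varepsilon_i$ with probability tending to one. The latter has mean $zt$ and variance $o(t^2)$. It differs from $T_k$ by $O_p(1)$, since $|T_k-\sum_{i\le k}x_i^\circ|\le|\psi_1-\psi_1^\circ|R_0$. Hence $N/\bar n\to_p1$, and these samples contribute $(1+o(1))/\bar n$.

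*Shorter samples.* By Lemma A.1(c), each block contributes $O(t^{-p})$. If $\kappa_0>1$ the total is $o(1/t)$. If $\kappa_0\le1$, (A.5) shows that each block with $L^3\le k\le\bar n/L$ contributes $\pi_t(\log2+o(1))$. There are $O(\log L)$ other blocks. Summation proves (A.6).

The samples with $N<L^3$ contribute $O(t^{-p}\log L)$ to $r_t$. Hence $r_t\sim\bar r_t$. This gives parts (a) and (c) of Lemma 2.1.

For part (b) it remains to find $\mu_t$. We have $t\,\mathbb P(\psi_1^\circ>t)=O(1)$ and $\psi_1^\circ=\omega\sum_{n\ge0}\Pi_{-n,0}$. Therefore

$$
\mu_t=\omega\sum_{n\ge0}(\alpha+\beta)^nQ^{(n)}(\psi_1^\circ\le t)+O(1),
$$

where $Q^{(n)}$ tilts each of the last $n$ innovations by $A_i/(\alpha+\beta)$. As in (A.4), $\log\psi_1^\circ=nm+o_p(n)$ under $Q^{(n)}$, and $Q^{(n)}(\psi_1^\circ\le t)\le Ct^{1/2}e^{-cn}$. Also $\log(\alpha+\beta)=(1-\kappa)(m+o(1))$. Dominated convergence gives

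$$
\mu_t\sim\frac{\omega_0L}m\int_0^1e^{-hu}\,du.
$$

In particular $\bar nt^{-\kappa}\to0$, so $N/\bar n\to_p1$. Since $\pi_t\sim c_0e^{-h}/t$, part (b) follows. $\square$

## B Proofs of the results in Sections 3 and 4

### B.1 Bounds for the likelihood

Let $v_i(\vartheta)=\psi_i(\vartheta)/\psi_i$ and $D_i=\nabla\psi_i(\theta)/\psi_i$. The score is $S_n=\sum_{i\le n}(\varepsilon_i-1)D_i$. Let $\bar\beta=\max_\Theta\vartheta_3$. The symbol $\partial$ stands for any partial derivative in $\vartheta$ of order one, two or three.

Fix a small ball $U\subset\Theta$ centred at $\theta_0$, with $\theta$ in the concentric ball of half the radius. For a smooth function $H$ on $\Theta$, define

$$
[H]=\sup_{\vartheta\in\Theta,\ \vartheta\ne\theta}\frac{H(\vartheta)-H(\theta)}{|\vartheta-\theta|}+\sup_U|\nabla^2H|.
$$

This functional is subadditive, and $|\nabla H(\theta)|\le[H]\le\sup_\Theta|\nabla H|+\sup_\Theta|\nabla^2H|$. It is one-sided because, just after a burst, a wrong parameter can have a very low likelihood. Put

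$$
\Xi_n=[\mathcal L_n+nK_\theta],\qquad \Xi_k^*=\max_{n\le k}\Xi_n.
$$

**Lemma B.1.** *(a) Suppose each $\varepsilon_i$ has, given the past, law $F$ or $F^+$. Then $\sup_\Theta1/v_i$ has bounded moments of all orders. If $U$ is small enough, $\|[\ell_i]\|_{48}+\|D_i\|_{48}\le C$.*

*(b) Under $\mathbb P$, the variables $\sup_\Theta|\partial\ell_i|$ and $\sup_\Theta|\partial\ell_i^\circ|$ have bounded moments of all orders, and $\|\Xi_k^*\|_q\le C_q\sqrt k$ for every $q$.*

*(c) With $\Omega_\theta=\nabla^2K_\theta(\theta)\to\Omega$,*

$$
|\hat\theta^{(n)}-\theta|\le C\Xi_n/n,\qquad |\hat\theta^{(n)}-\theta-\Omega_\theta^{-1}S_n/n|\le C\Xi_n^2/n^2.
$$

*If $\alpha+\beta=1$, the same holds for the restricted estimator, with $\gamma(\gamma'\Omega_\theta\gamma)^{-1}\gamma'$ in place of $\Omega_\theta^{-1}$.*

*Proof.* (a) The first claim adapts Lemma 5.1 of Berkes, Horváth and Kokoszka (2003). For $\delta\in(0,1)$, let $r$ be the first lag with $\varepsilon_{i-r}>\delta$, and $r=i$ if there is none. If $r<i$, then

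$$
\psi_i\le C^r(1+\varepsilon_{i-r})\psi_{i-r},\qquad \psi_i(\vartheta)\ge c^r\varepsilon_{i-r}\psi_{i-r}.
$$

If $r=i$, then $\psi_i\le C^r$ and $\psi_i(\vartheta)\ge c$. In both cases $1/v_i\le C^r/\delta$, with $C$ free of $\delta$. The probability that $r>l$ is at most $\max\{F(\delta),F^+(\delta)\}^l$. Taking $\delta$ small bounds any given moment.

Each $\partial\ell_i$ is a polynomial in $\varepsilon_i/v_i$ and the ratios $\partial\psi_i(\vartheta)/\psi_i(\vartheta)$. Moreover,

$$
|\partial\psi_i(\vartheta)|\le C+C\sum_{r=1}^{i-1}r^3\vartheta_3^rx_{i-r},\qquad \frac{x_{i-r}}{\psi_i}\le\frac1{\alpha\Pi_{i-r,i-1}}. \tag{B.1}
$$

As $A_i>\beta$, any given moment of $\sup_U\vartheta_3/A_i$ is below one under both $F$ and $F^+$ when $U$ is small. This bounds the required moments of the derivatives on $U$. Outside $U$, use $\ell_i(\vartheta)-\ell_i(\theta)\le1/v_i+\varepsilon_i$.

(b) Since $\psi_i(\vartheta)\ge c\max(1,\vartheta_3^rx_{i-r})$, (B.1) gives

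$$
|\partial\psi_i(\vartheta)|/\psi_i(\vartheta)\le C+C\sum_rr^3(\bar\beta^rx_{i-r})^{s/q}.
$$

The right side is bounded in $L^q$. With (a), this proves the first claim. The stationary case is identical.

Next, consider two duration sequences $x$ and $x'$, and fix $\lambda\in(\bar\beta,1)$. Put

$$
X_i^+=\sum_{l\le i}\lambda^{i-l}(x_l+x_l'),\qquad X_i^-=\sum_{l\le i}\lambda^{i-l}|x_l-x_l'|.
$$

Because $\psi_i(\vartheta)\ge c$, the mean value theorem gives

$$
\sup_\Theta|\partial\ell_i-\partial\ell_i'|\le C(1+X_i^+)^4X_i^-. \tag{B.2}
$$

When the fixed start is compared with the stationary one, add $\lambda^i$ to $X_i^-$. We also use the elementary bound

$$
\mathbb EY^q\le z+\|Y\|_{2q}^q\sqrt z,\qquad z=\mathbb E(1\wedge Y)^{s/5},\qquad Y\ge0,\ q\ge1. \tag{B.3}
$$

Suppose the two sequences differ only through their initial values, or through replacement of $\varepsilon_0$ by an independent copy. Then $\mathbb E(X_i^+)^s\le C$ and $\mathbb E(X_i^-)^s\le Ce^{-ci}$. By Hölder's inequality and (B.3), the left side of (B.2) decays geometrically in every $L^q$.

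The initial values are therefore negligible. For a centred stationary function of i.i.d. variables, Theorem 1 of Wu (2007) bounds the $L^q$ norm of the maximum of $k$ partial sums by $C_q\sqrt k$ times the sum of these replacement distances. Apply it to $\partial\ell_i^\circ(\vartheta)+\partial K_\theta(\vartheta)$ for each $\vartheta$. The Sobolev inequality $\sup_\Theta|f|^q\le C\int_\Theta(|f|^q+|\nabla f|^q)$, valid for $q>3$, then gives the bound on $\Xi_k^*$.

(c) The stationary solution is almost surely continuous in $\theta$. By (a) and (b), $K_\theta$ and its first two derivatives are jointly continuous in $(\theta,\vartheta)$, and its third derivatives are bounded. It is standard that $K>0$ away from $\theta_0$ and that $\Omega$ is nonsingular; see Francq and Zakoïan (2004), applied to $\sqrt{x_i}$. Hence

$$
c|\vartheta-\theta|^2\le K_\theta(\vartheta)\le C|\vartheta-\theta|^2\quad\text{on }\Theta.
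$$

At the maximizer, $nK_\theta(\hat\theta^{(n)})\le\Xi_n|\hat\theta^{(n)}-\theta|$. This gives the first bound. If $\Xi_n/n$ is below a small constant, the maximizer is interior to $U$, and expanding the first-order condition gives the second bound. Otherwise the second bound follows from the first and $|S_n|\le\Xi_n$. The restricted case is the same. $\square$

The next lemma shows that conditioning on a short sample adds only a term of order $L$ to the fluctuations of the likelihood.

**Lemma B.2.** *If $\kappa_0\le1$ and $1\le k\le c_1\bar n$, then*

$$
\mathbb E[(\Xi_k^*)^4;N<k]\le Ckt^{-\kappa}(\sqrt k+L)^4.
$$

*Proof.* We first show that, for $b_0\le b\le t$ and all $j$,

$$
Q_j^b[(\Xi_k^*)^{24}]\le C(\sqrt k+L)^{24}. \tag{B.4}
$$

Take independent i.i.d. sequences $\varepsilon_i'\sim F$ and $\varepsilon_i''\sim F^+$. Realize $Q_j^b$ by setting $\varepsilon_i=\varepsilon_i''$ for $j<i\le\rho_b$, and $\varepsilon_i=\varepsilon_i'$ otherwise. Let primes denote quantities generated by $\varepsilon'$ alone. Then

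$$
\Xi_k^*\le(\Xi_k^*)'+\sum_{i>j}Y_i,\qquad Y_i=[\ell_i-\ell_i'].
$$

Lemma B.1(a) and (b) give $\|Y_i\|_{48}\le C$.

If $\rho_b>j+n$, then $\omega\Pi''_{j,j+n}\le t$. By Markov's inequality for the power $-s$, this has probability at most $Cte^{-cn}$.

If $\rho_b\le j+n$, both duration sequences are dominated by the one driven by $\varepsilon_l'+\varepsilon_l''$ for $j<l\le j+n$ and by $\varepsilon_l'$ elsewhere. The latter has $s$-th moments at most $C^{n+1}$. After time $j+n$, the difference $\psi_l-\psi_l'$ is multiplied by $A_l'$ at each step. For $i\ge j+n$, on this event, $X_i^+$ and $X_i^-$ therefore have $s$-th moments at most $C^{n+1}$ and $C^{n+1}e^{-c(i-j)}$. By (B.2),

$$
\mathbb E(1\wedge Y_i)^{s/5}\le Cte^{-cn}+C^{n+1}e^{-c(i-j)}.
$$

Choose $n$ to be a small fixed fraction of $i-j$. Then (B.3) gives $\|Y_i\|_{24}\le C\min\{1,(te^{-c(i-j)})^{1/48}\}$. These norms sum to $O(L)$, which proves (B.4).

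By (A.2), (B.4) and the Cauchy–Schwarz inequality,

$$
\mathbb E[(\Xi_k^*)^{12};\rho_b\le k]\le Ckb^{-\kappa}(\sqrt k+L)^{12}. \tag{B.5}
$$

Now split according to $\psi^*=\max_{i\le k+1}\psi_i$. For $b=t/2,t/4,\dots$ with $b\ge b_0$, Hölder's inequality, (B.5) and Lemma A.1(c) give

$$
\begin{aligned}
\mathbb E[(\Xi_k^*)^4;N<k,\ b<\psi^*\le2b]&\le C(\sqrt k+L)^4(kb^{-\kappa})^{1/3}(kb^{2-\kappa}t^{-2})^{2/3}\\
&=C(\sqrt k+L)^4\,kt^{-\kappa}(b/t)^{4/3-\kappa}.
\end{aligned}
$$

This is summable over $b$, since $\kappa\le5/4$. On $\{\psi^*\le2b_0\}$ use Lemma B.1(b) in place of (B.5). On $\{\psi^*>t\}$ use (B.5) with $b=t$ and Lemma A.1(a). $\square$

Together with Lemma B.1(c), this gives, for $q\in\{2,4\}$ and $k\le c_1\bar n$,

$$
\mathbb E[|\hat\theta_t-\theta|^q;\ k/2\le N<k]\le Ckt^{-\kappa}\min\{1,\ k^{-1}+L^2k^{-2}\}^{q/2}. \tag{B.6}
$$

The same bound holds for $\tilde\theta_t$ when $\alpha+\beta=1$.

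### B.2 Samples with at least $(\log t)^3$ durations

**Lemma B.3.** *Let $\zeta$ be $\sqrt N(\hat\theta_t-\theta)$ or $\Omega^{-1}S_{N+1}/\sqrt N$. For $L^3\le k_*=o(\bar n)$,*

$$
\mathbb E[\zeta\zeta'/N;\ N\ge k_*]=\bar r_t(k_*)V+o(r_t).
$$

*If $\alpha+\beta=1$, this also holds for $\zeta=\sqrt N(\tilde\theta_t-\theta)$, with $\tilde V$ in place of $V$. If $\kappa_0\le1$, then moreover*

$$
\mathbb E[|\hat\theta_t-\theta|^4;\ N\ge k_*]\le C(\bar n^{-2}+\pi_t/k_*). \tag{B.7}
$$

*Proof.* Using common innovations, $D_i$ at $\theta_t$ differs from $D_i^\circ$ at $\theta_0$ by $o(1)$ in $L^2$ as $i,t\to\infty$. By Doob's inequality and the invariance principle for stationary martingale differences, $S_{\lfloor n\cdot\rfloor}/\sqrt n$ converges under $\mathbb P$ to Brownian motion with covariance $\sigma^2\Omega$. We now follow the proof of (A.6).

*Long samples.* Lemma B.1 gives $\mathbb E\sup_{n\ge k}(\Xi_{n+1}^*/n)^4\le C/k^2$. Thus $\bar n|\zeta|^2/N$ is bounded in $L^2$ on $\{N\ge c_1\bar n/2\}$. Either $1/\bar n=o(r_t)$ and these samples are negligible, or $N/\bar n\to_p1$. In the latter case the invariance principle and Lemma B.1(c) give $\zeta\to_d\mathrm N(0,V)$, and the contribution is $(V+o(1))/\bar n$. With (B.6), the $L^2$ bound also proves (B.7).

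*Shorter samples, $\kappa_0>1$.* By Hölder's inequality and Lemmas A.1(c) and B.1(b), each block contributes at most $C_\eta k^{-1}(kt^{-p})^{1-\eta}$, for any $\eta>0$. For small $\eta$ the total over all blocks below $c_1\bar n$ is $o(1/t)$.

*Shorter samples, $\kappa_0\le1$.* By Lemma B.2, $\Xi_k^*/\sqrt k$ has bounded fourth moment under $P_k$ for $L^3\le k\le c_1\bar n$. Each block therefore contributes $O(\pi_t)$. It remains to show that a block with $L^3\le k\le\bar n/L$ contributes $\pi_t(V\log2+o(1))$.

Let $j/k\to u\in(0,1)$ and work under $Q_j$. By Lemmas A.2(c) and B.1(a),

$$
\rho/k\to_pu,\qquad S_\rho-S_{j-d}=O_p(L)=o_p(\sqrt k),\qquad |D_{\rho+1}|=o_p(\sqrt L).
$$

The last bound uses the maximum of $O(L)$ variables with bounded fourth moments. Up to $o(1)$ in $L^1$, the weight $w_j$ is a function of $\varepsilon_{j-d+1},\dots,\varepsilon_j$, and so is independent of $S_{j-d}$. Lemma A.2(b) now shows that, under $P_k$, the pair $(\rho/k,S_\rho/\sqrt\rho)$ converges weakly to the product of Lebesgue measure on $[0,1]$ and $\mathrm N(0,\sigma^2\Omega)$.

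The recursion for $\nabla\psi_i$ gives $|D_{i+1}|\le C+|D_i|$. By Lemma A.2(a), both $S_N$ and $S_{N+1}$ differ from $S_\rho$ by at most $Cd^3(d+|D_{\rho+1}|)$, outside a set of vanishing $P_k$-measure. This is $o(\sqrt k)$ in $P_k$-measure.

By Lemma B.1(c), $(N/k,\zeta)$ thus converges on $\{N\ge k/2\}$ to the product of Lebesgue measure on $[1/2,1]$ and $\mathrm N(0,V)$. The fourth-moment bound gives uniform integrability. The block contributes

$$
\pi_tP_k[\zeta\zeta'\,k/N;\ N\ge k/2]=\pi_t\Big(V\int_{1/2}^1\frac{du}u+o(1)\Big),
$$

as required. The restricted case is identical. $\square$

### B.3 Proof of Theorem 3.1 and Corollary 3.1

If $\kappa_0>1$, the proof of Lemma B.3 shows that samples with $N<c_1\bar n/2$ contribute $o(1/t)$ to either loss, and the theorem follows from the long samples. So let $\kappa_0\le1$.

Apply Lemma B.3 with $k_*=L^3$, noting that $\bar r_t(L^3)\sim r_t$. This gives the first term of (3.1). It also gives the first term of (3.2), since

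$$
K_\theta(\vartheta)=\tfrac12(\vartheta-\theta)'\Omega_\theta(\vartheta-\theta)+O(|\vartheta-\theta|^3).
$$

The cubic term contributes $o(r_t)$ by (B.7) and the Cauchy–Schwarz inequality. Define

$$
\Delta_t=(\pi_tL)^{-1}\,\mathbb E[(\hat\theta_t-\theta)(\hat\theta_t-\theta)';\ N<L^3].
$$

For fixed $M>1/m$, summing (B.6) over blocks gives

$$
\mathbb E[|\hat\theta_t-\theta|^2;\ ML\le N<L^3]\le C\pi_t(L/M+\log L). \tag{B.8}
$$

As $\mathbb P(N<ML)=O(\pi_tL)$, the matrices $\Delta_t$ are bounded. It remains to study $N<k=ML$.

*Step 1: the criterion on a very short sample.* Put

$$
\Gamma_n(\vartheta)=\frac mL\{\mathcal L_n(\theta)-\mathcal L_n(\vartheta)\}=\frac mL\sum_{i\le n}\{\log v_i+\varepsilon_i(1/v_i-1)\},
$$

and let $W_i=\sup_\Theta(|\log v_i|+1/v_i)$.

Under $Q_j$ we have $Q_j[(x_{i-r}/\psi_i)^s]\le C$ for all $1\le r<i$. For $i-r\le j$ this follows from $\psi_i\ge\omega$, and otherwise from (B.1). Since $v_i\le C+C\sum_r\bar\beta^rx_{i-r}/\psi_i$, Lemma B.1(a) shows that $W_i$ has bounded moments of all orders under $Q_j$.

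The same bound allows us to truncate the series for $v_i$ at a fixed lag, with an error that is small in probability uniformly in $\vartheta$. For fixed $r$ and $i-j\to\infty$, we have $\psi_{i-r}\to_p\infty$ by (A.4). Hence

$$
x_{i-r}/\psi_i-\varepsilon_{i-r}/\Pi_{i-r-1,i-1}\to_p0.
$$

Couple the innovations at $\theta_t$ and $\theta_0$ by quantile transforms. By uniform integrability, the summands of $\Gamma_n$ with $i>j$ then approach, in mean sup-norm, a stationary ergodic sequence in $C(\Theta)$ with expectation $K^+$. Those with $i\le j$ likewise approach one with expectation $K$. The ergodic theorem in $C(\Theta)$ and Lemma A.2(c) show that, under $Q_j$ with $mj/L\to u>0$,

$$
m\rho/L-1\to_pu,\qquad \sup_\Theta|\Gamma_\rho-uK-K^+|\to_p0,\qquad W_{\rho+1}=o_p(\sqrt L).
$$

The two recursions for $\psi_i(\vartheta)$ and $\psi_i$ imply $c\min(1,v_i)\le v_{i+1}\le C\max(1,v_i)$. Thus $W_{i+1}\le CW_i$. On the event in Lemma A.2(a),

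$$
\sup_\Theta|\Gamma_N-\Gamma_\rho|\le C^dd^3W_{\rho+1}/L,
$$

and $C^d=L^{o(1)}$. Put $u_t=mN/L-1$. Lemma A.2(b) now shows that the law of $u_t$ under $P_k$ converges to $(mM)^{-1}$ times Lebesgue measure on $[0,mM-1]$. It also shows that

$$
\sup_\Theta|\Gamma_N-u_tK-K^+|\to0\quad\text{in }P_k\text{-measure}. \tag{B.9}
$$

*Step 2: the risk.* Since $\hat\theta_t$ minimizes $\Gamma_N$, every weak limit of $(u_t,\hat\theta_t)$ under $P_k$ is carried by the closed set $\{(u,\vartheta):\vartheta\in\mathcal M(u)\}$. For continuous $\varphi\ge0$, all limit points of $(\pi_tL)^{-1}\mathbb E[\varphi(\hat\theta_t);N<ML]$ therefore lie between

$$
\frac1m\int_0^{mM-1}\min_{\mathcal M(u)}\varphi\,du\quad\text{and}\quad\frac1m\int_0^{mM-1}\max_{\mathcal M(u)}\varphi\,du.
$$

Both loss functions at $\theta_t$ converge uniformly to those at $\theta_0$. Letting $M\to\infty$ and using (B.8) proves (3.3).

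For $\varphi=K$, consider $\Lambda(u)=\min_\Theta(uK+K^+)$. This function is concave and Lipschitz. Wherever it is differentiable, $\Lambda'(u)=K(\vartheta)$ for every $\vartheta\in\mathcal M(u)$. Both integrals, taken over $[0,\infty)$, thus equal $\{\Lambda(\infty)-\Lambda(0)\}/m$.

The identity $\alpha_0\varepsilon_r=A_r-\beta_0$ makes the series for $v^+(\theta_0)$ telescope to one. Hence $K^+(\theta_0)=0$. As $\mathcal M(u)$ shrinks to $\{\theta_0\}$ when $u\to\infty$, we get $\Lambda(\infty)=0$. Also $\Lambda(0)=-J$. This proves (3.2).

At $\vartheta=(\omega_0,z\alpha_0,\beta_0)'$ we have $v^+=z$. So $K^+(\vartheta)=\log z+\nu(1/z-1)$, which has derivative $1-\nu<0$ at $z=1$, while $K(\vartheta)=O((z-1)^2)$. It follows that

$$
\Lambda(u)<0\quad\text{for all }u\ge0. \tag{B.10}
$$

In particular $J>0$. Since $K\le C|\cdot-\theta_0|^2$, the trace of $\Delta_t$ is bounded away from zero. Finally, $\log z+\nu(1/z-1)$ has its global minimum at $z=\nu$, which gives the formula for $J$.

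*Step 3: the integrated case.* Here $\nu=1+\alpha_0\sigma^2$, and $\mathbb E^+[\varepsilon_r/(A_1\cdots A_r)]=1$ for every $r$. Hence $\mathbb E^+v^+=\vartheta_2/(1-\vartheta_3)$. If $\vartheta_2+\vartheta_3\le1$, Jensen's inequality gives $\mathbb E^+[1/v^+]\ge1$, and so

$$
K^+(\vartheta)=\mathbb E^+[\log v^++1/v^+-1]+(\nu-1)\big(\mathbb E^+[1/v^+]-1\big)\ge0. \tag{B.11}
$$

By (B.10), every point of $\mathcal M(u)$ therefore has $\vartheta_2+\vartheta_3>1$. The first integral in (3.3) is then positive for $g=(0,1,1)'$. The rest of Corollary 3.1 follows from Lemma 2.1(b) with $h=0$. $\square$

### B.4 Proof of Theorem 3.2

(a) By (B.11), for each $u>0$ the unique minimizer of $uK+K^+$ on $\Theta\cap\{\vartheta_2+\vartheta_3=1\}$ is $\theta_0$. By (B.9), $\tilde\theta_t\to\theta_0$ in $P_{ML}$-measure. The bound (B.8) also holds for $\tilde\theta_t$. Samples with $N<L^3$ therefore contribute $o(L/t)$. Lemmas B.3 and 2.1(b) complete the proof.

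(b) It suffices to show that

$$
\mathbb E[|\hat\theta_{t_*}-\theta|^2;\ N<L^3]=o(r_t).
$$

For $\kappa_0>1$ this follows from Lemma A.1(c). So let $\kappa_0\le1$, and put $\tau=n(t_*)+1$ and $Y=\psi_{\tau+1}\vee t_*$.

We have $T_\tau\le t_*+\psi_{\tau+1}/\alpha$. By (A.1) and Lemma A.1,

$$
\mathbb P(N<L^3\mid\mathcal F_\tau)\le Ct^{-\kappa}(\psi_{\tau+1}^\kappa+L^3)\le Ct^{-\kappa}Y^\kappa.
$$

Furthermore $\psi_\tau\le C+\alpha T_{\tau-1}\le Ct_*$. For $k\le2L^3$, Lemma A.1 thus gives

$$
\mathbb E[Y^{2\kappa};\tau\le k]\le t_*^{2\kappa}\,\mathbb P(\tau\le k)+C\sum_{i\le k}\mathbb E[\psi_i^{2\kappa};\psi_i\le Ct_*]\le Ckt_*^\kappa.
$$

The constants in (B.6) are uniform in $\theta$. We may therefore apply it with span $t_*$, for which $(\log t_*)^2=L$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[|\hat\theta_{t_*}-\theta|^2;\ k/2\le n(t_*)<k,\ N<L^3]\le Ct^{-\kappa}k\min\{1,\ k^{-1}+Lk^{-2}\}.
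$$

Since $n(t_*)\le N$, only $k\le2L^3$ occur. The sum over these blocks is $O(t^{-\kappa}\sqrt L)$, and the event $n(t_*)=0$ adds $O(t^{-\kappa})$. The total is $o(r_t)$. $\square$

### B.5 Proof of Theorem 3.3

Let $e=L^{-2}$, or $e=t^{-a/2}$ in part (c). On the ball $|\theta-\theta_0|\le e$ we have $(\kappa(\theta)-\kappa_0)L\to0$. By Appendix A.3, $r_t$ and $\bar r_t(k_*)$ are uniformly equivalent on this ball to their values at $\theta_0$.

*Upper bounds.* For (a) and (b), use Theorem 3.2. For (c), use $\hat\theta_t$ if $N\ge t^a$ and $\theta_0$ otherwise. By Lemmas B.3 and A.1(c), the risk is uniformly

$$
g'Vg\,\bar r_t(t^a)+o(r_t)+O(1/t),
$$

and $\bar r_t(t^a)\sim(2-a)c_0L/t$.

*Lower bounds.* We may allow the estimator to use $x_{N+1}$ as well. The data $(x_1,\dots,x_{N+1})$ then have density $f_\theta=\exp\mathcal L_{N+1}(\theta)$. The dominating measure is the sum over $n$ of Lebesgue measures on $\{T_{n-1}\le t<T_n\}$, which is free of $\theta$. The score is $S_{N+1}$.

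Take a smooth density with compact support in the unit ball and finite Fisher information. Rescale it to a prior $\phi$ on the ball of radius $e$ about $\theta_0$, and let $\mathbb E_\phi$ denote joint expectation. Put

$$
k_*=L/e^2,\qquad \xi=1\{N\ge k_*\}/N,\qquad y=Vg.
$$

For fixed data, integration by parts in $\theta$ gives

$$
\int g'(\check\theta-\theta)\,y'\nabla(\phi f_\theta)\,d\theta=g'y\int\phi f_\theta\,d\theta.
$$

Multiply by $\xi$, which depends on the data only, and integrate over the data. For any estimator with finite Bayes risk, the Cauchy–Schwarz inequality yields

$$
(g'y)^2(\mathbb E_\phi\xi)^2\le\mathbb E_\phi\{g'(\check\theta-\theta)\}^2\cdot\mathbb E_\phi\big[\xi^2(y'S_{N+1}+y'\nabla\log\phi)^2\big]. \tag{B.12}
$$

In all cases $\bar r_t(k_*)\asymp r_t$. By (A.6), $\mathbb E_\phi\xi\sim\bar r_t(k_*)$. By Lemma B.3 with $\sigma^2=1$,

$$
\mathbb E_\phi[\xi^2(y'S_{N+1})^2]=\{y'\Omega y+o(1)\}\,\bar r_t(k_*).
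$$

The prior term is negligible, since

$$
\mathbb E_\phi[\xi^2|\nabla\log\phi|^2]\le Cr_t/(k_*e^2)=O(r_t/L).
$$

As $y'\Omega y=g'y=g'Vg$, (B.12) bounds the Bayes risk below by $(1+o(1))\,g'Vg\,\bar r_t(k_*)$. For $e=L^{-2}$ we have $\bar r_t(k_*)\sim r_t$. For $e=t^{-a/2}$ and $\kappa_0=1$ we have $\bar r_t(k_*)\sim(2-a)c_0L/t$.

For the restricted model, put the prior on the plane $\alpha+\beta=1$ and take $y=\tilde Vg$. This vector is tangent to the plane, and satisfies $y'\Omega y=g'y=g'\tilde Vg$. The same argument applies. $\square$

### B.6 Proof of Corollary 4.1

By Corollary 3.1, $L(\hat\theta_t-\theta_0)\to_p0$. By the subsequence principle, it suffices to simulate at a deterministic sequence $\theta$ with $L(\theta-\theta_0)\to0$. Then $\bar n\sim t/(c_0L)$ and $\pi_t\sim c_0/t$.

Put $k_*=t/(BL)$. By Lemma A.1(c), with probability $1-O(1/L)$ all $B$ samples have $N\ge k_*$. We may therefore replace the normalized estimation errors by independent copies of

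$$
Z=\sqrt{t/L}\,(\hat\theta_t-\theta)\,1\{N\ge k_*\}.
$$

Since $\log(\bar n/k_*)=\log B+O(1)$, Lemma B.3 gives $\mathbb EZZ'\to(1+a)\Sigma$. Its proof gives $Z\to_d\mathrm N(0,\Sigma)$, so $\mathbb EZ\to0$. By (B.7),

$$
B^{-1}\mathbb E|Z|^4\le C(1/B+1/L)\to0.
$$

Chebyshev's inequality, applied to the first and second sample moments, completes the proof. $\square$
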